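\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\congest}{\textsc{congest}}
\newcommand{\MWHVC}{\textsc{mwhvc}}
\newcommand{\Split}{\textnormal{\textsc{Split}}}
\DeclareMathOperator{\deal}{deal}

\title{Distributed $(f+\eps)$-Approximation of Weighted Set Cover\\ by Proportional Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of a theorem of Ben-Basat, Even, Kawarabayashi, and Schwartzman on minimum weight vertex cover in hypergraphs of rank $f$ and maximum degree $\Delta\ge3$. For constant $f$ and $\eps\in(0,1]$, and polynomially bounded weights and degrees, the theorem provides a deterministic $(f+\eps)$-approximation in $O(\log\Delta/\log\log\Delta)$ rounds of the \congest{} model.

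Our algorithm repeats one rule: each vertex divides its remaining weight among its uncovered edges in proportion to their last payments, and each edge charges the smallest share it is offered. Feasibility is immediate, there is no growth rate to tune, and the running time follows by telescoping one inequality. The proof also recovers the original bounds for non-constant $f$ and $\eps$.
\end{abstract}

\section{Introduction}
The Minimum Weight Hypergraph Vertex Cover problem (\MWHVC) asks for a lightest set of vertices that meets every edge of a vertex-weighted hypergraph. When edges have at most $f$ vertices, this is Weighted Set Cover with every element in at most $f$ sets. In the distributed version, each vertex and each edge is a processor. In the \congest{} model, an incident vertex and edge may exchange $O(\log n)$ bits per synchronous round, where $n$ is the number of vertices.

Let $\Delta$ be the maximum degree. Kuhn, Moscibroda, and Wattenhofer~\cite{KMW16} showed that a constant approximation needs $\Omega(\log\Delta/\log\log\Delta)$ rounds, as a function of $\Delta$, already in unweighted graphs. (For very large $\Delta$, bounds in terms of $n$ can be smaller~\cite{DP26}.) For constant $f$ and $\eps$, an $(f+\eps)$-approximation in $O(\log\Delta/\log\log\Delta)$ rounds was found first for weighted graphs~\cite{BCS17} and then for unweighted hypergraphs~\cite{EGM18}.

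Ben-Basat, Even, Kawarabayashi, and Schwartzman~\cite{BEKS18} settled the case of weighted hypergraphs. Write $\beta=\eps/(f+\eps)$. Their algorithm takes a multiplier $\alpha>1$ and runs for $O(\log_\alpha\Delta+f\alpha/\beta)$ rounds. Tuning $\alpha$ gives $O\bigl(\log\Delta/\log\log\Delta+(f^2/\eps)^{1/\gamma}\log\log\Delta\bigr)$ for any constant $\gamma\in(0,1)$. The same authors later replaced $1/\beta$ by $\log(1/\beta)$, by adding vertex levels to the algorithm and its analysis~\cite{BEKS19}. The proof in~\cite{BEKS18} is the simplest earlier one that we know of.

In this paper, we obtain these results from a simpler algorithm with a shorter analysis. We keep the assumptions of~\cite{BEKS18}: $\eps\in(0,1]$, $\Delta\ge3$, and weights and degrees polynomially bounded in $n$. The algorithm computes an $(f+\eps)$-approximation in $O(\log_\alpha\Delta+f\alpha/\beta)$ \congest{} rounds for \emph{all $\alpha>1$ at once}, because $\alpha$ occurs only in the analysis. The tuned bound follows as well, and so does the logarithmic dependence on $1/\beta$ when $\eps\ge2^{-n}$ (Theorem~\ref{thm:refined}).

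\subsection{Tools and techniques}
We start from the primal-dual algorithm of Khuller, Vishkin, and Young~\cite{KVY94}. There, a vertex divides its residual weight \emph{equally} among its uncovered edges. Each edge charges all its vertices the smallest share it is offered, and a vertex joins the cover once at most a $\beta$ fraction of its weight remains. Following~\cite{BEKS18}, we call the amount charged a \emph{deal}. The bound in~\cite{KVY94} is $O(f\log(1/\beta)\log|E|)$ iterations, where $E$ is the edge set.

Our change is to make the shares \emph{proportional to the previous deals}. We also round them down to powers of two, to keep messages short. Suppose that the deal of an edge gets multiplied by $m$. Then the vertex responsible for the smallest share has just seen its residual weight shrink by a factor of at least $1+1/(2m)$. While the edge is uncovered, the factors $m$ multiply to at most $2\Delta$, and the factors $1+1/(2m)$ multiply to at most $\beta^{-f}$. These two products cannot both stay small for long.

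For comparison, in~\cite{BEKS18} each vertex tests its deals against a threshold and votes ``raise'' or ``stuck'', and an edge multiplies its deal by $\alpha$ after a unanimous raise. The proof bounds the sum of the deals by induction, derives feasibility by a second induction, and counts raise iterations and stuck iterations in separate lemmas. Here there is no vote and there is only one kind of iteration. Feasibility holds because a vertex offers no more than it has, and Lemma~\ref{lem:growth} bounds both the time and the message length. We do give up one feature: the messages of~\cite{BEKS18} have constant length after initialization, while ours carry an exponent.

Several ingredients are borrowed. Claim~\ref{claim:ratio} is the standard duality argument of~\cite{BE81,Hoc82}, in the relaxed form of~\cite{KVY94}. The product of residual weights that we track corresponds to one edge's term in the global potential of~\cite{KVY94}. The idea of weighing the limited room that a deal has to grow against the weight spent by its vertices comes from~\cite{BEKS18}, and \cite{BEKS19} compares deals with residual weights through its levels. Proportional updates are familiar from matrix scaling~\cite{Sin64} and from proportional response dynamics in markets~\cite{WZ07}. Our contribution is the use of such an update in the algorithm of~\cite{KVY94}, together with its analysis. The proofs below rely on no cited result.

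\section{Problem Formulation}
Let $G=(V,E)$ be a hypergraph with nonempty edges and vertex weights $w(v)\ge0$. A \emph{cover} is a set $C\subseteq V$ that meets every edge, and \MWHVC{} asks to minimize $w(C)\triangleq\sum_{v\in C}w(v)$ over all covers. A \emph{fractional cover} is a function $x:V\to\mathbb R_{\ge0}$ with $\sum_{v\in e}x(v)\ge1$ for every $e\in E$. We write $\opt$ for the minimum of $\sum_v w(v)x(v)$ over fractional covers. Every cover weighs at least $\opt$.

To view a Weighted Set Cover instance in this way, take the sets as vertices, and for each element form the edge consisting of the sets that contain it.

\section{Distributed $(f+\eps)$-Approximation Algorithm}
\subsection{Input and Output}
The input is $G$, $w$, and $\eps\in(0,1]$. Let $n\triangleq|V|$, let $f$ be the largest size of an edge, and let $\Delta$ be the largest number of edges at a vertex. Each vertex knows its own weight, $f$, and $\eps$. On termination it knows whether it is in the cover $C$.

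\paragraph{Assumptions.}
We take $\Delta\ge3$, and logarithms are to base $2$ unless a base is shown. We assume that $\Delta=n^{O(1)}$ and that nonzero weights lie in $[1/W,W]$ for some $W=n^{O(1)}$. These two polynomial bounds are used only in Appendix~\ref{sec:congest}, which deals with message lengths. The algorithm does not need to know $\Delta$ or $W$.

\subsection{Communication Network}
The network is the incidence graph of $G$. Its nodes are $V\cup E$, and $v$ is linked to $e$ when $v\in e$.

\subsection{Parameters and Variables}
\begin{itemize}
\item The only parameter is $\beta\triangleq\eps/(f+\eps)$.
\item $r_i(v)$ is the residual weight of $v$ at the start of iteration $i$.
\item $\deal_i(e)$ is the amount that each vertex of $e$ pays to $e$ in iteration $i\ge1$.
\item For $y>0$, let $\lfloor y\rfloor_2\triangleq2^{\lfloor\log y\rfloor}$. Thus $y/2<\lfloor y\rfloor_2\le y$.
\end{itemize}

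\subsection{Algorithm \Split}
\begin{enumerate}
\item Start with $C=\emptyset$, $r_1(v)=w(v)$ for all $v$, and $\deal_0(e)=1$ for all $e$. (The value $\deal_0$ is never paid. It makes the first split an equal one.)
\item For $i=1,2,\ldots$:
\begin{enumerate}
\item \emph{Cover.} Each vertex with $r_i(v)\le\beta w(v)$ joins $C$. Edges that meet $C$ terminate, and so do vertices with no uncovered edge. Let $E_i$ be the set of edges still uncovered, and let $E_i(v)$ consist of those that contain $v$.
\item \emph{Offer.} Each remaining vertex $v$ sends to each $e\in E_i(v)$ the offer
\[
\left\lfloor r_i(v)\cdot\frac{\deal_{i-1}(e)}{D_i(v)}\right\rfloor_2,
\qquad\text{where }D_i(v)\triangleq\sum_{e'\in E_i(v)}\deal_{i-1}(e').
\]
\item \emph{Pay.} Each $e\in E_i$ sets $\deal_i(e)$ to its smallest offer and reports it to its vertices. Each remaining vertex sets $r_{i+1}(v)=r_i(v)-\sum_{e\in E_i(v)}\deal_i(e)$.
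\end{enumerate}
\end{enumerate}
A vertex that makes offers has $r_i(v)>\beta w(v)\ge0$. Hence all offers and deals are well defined and positive, and residual weights never increase.

\paragraph{Execution in CONGEST.}
An iteration takes four message exchanges: one bit in each direction to identify the covered edges, then the offers, then the deals. Offers and deals are powers of two and are sent as exponents. Appendix~\ref{sec:congest} counts the bits.

\section{Algorithm Analysis}
\subsection{Approximation Ratio}
\begin{claim}\label{claim:ratio}
When Algorithm \Split{} terminates, $C$ is a cover and $w(C)\le(f+\eps)\cdot\opt$.
\end{claim}
\begin{proof}
An edge terminates only when it meets $C$, so $C$ is a cover. Let $\delta(e)\triangleq\sum_{i\ge1:\,e\in E_i}\deal_i(e)$, so that $v$ pays $\sum_{e\ni v}\delta(e)$ in total. This total is at most $w(v)$, because the offers of $v$ in each iteration sum to at most its residual weight. If $v\in C$, the total is at least $(1-\beta)w(v)$. Hence, for an optimal fractional cover $x$,
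\[
(1-\beta)\,w(C)\le\sum_{v\in C}\sum_{e\ni v}\delta(e)
\le f\sum_{e\in E}\delta(e)
\le f\sum_{v\in V}x(v)\sum_{e\ni v}\delta(e)
\le f\cdot\opt.
\]
Finally, $f/(1-\beta)=f+\eps$.
\end{proof}

\subsection{Communication Rounds Analysis}
\subsubsection{Growth of the Deals}
\begin{lemma}\label{lem:growth}
Let $e\in E_i$ and $w_e\triangleq\min_{v\in e}w(v)$. For every real $\alpha\ge1$,
\[
\deal_i(e)\ \ge\ \alpha^{i-1}\cdot\beta^{2f\alpha}\cdot\frac{w_e}{2\Delta}.
\]
\end{lemma}
\begin{proof}
Let $P_j\triangleq\prod_{v\in e}r_j(v)$. Fix $2\le j\le i$, and let $u$ be a vertex that makes the smallest offer to $e$ in iteration $j$. Since $E_j(u)\subseteq E_{j-1}(u)$, the vertex $u$ paid at least $D_j(u)$ in iteration $j-1$. That is, $r_{j-1}(u)\ge r_j(u)+D_j(u)$. No other residual weight increased, so
\[
\left(\frac{P_{j-1}}{P_j}\right)^{2\alpha}
\ \ge\ \left(1+\frac{D_j(u)}{r_j(u)}\right)^{2\alpha}
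\ \ge\ 2\alpha\cdot\frac{D_j(u)}{r_j(u)}
\ \ge\ \alpha\cdot\frac{\deal_{j-1}(e)}{\deal_j(e)}.
\]
The second step is Bernoulli's inequality. The third holds because $\deal_j(e)$ is the offer of $u$, and rounding loses at most a factor of $2$. Multiplying over $j=2,\ldots,i$ gives
\[
\deal_i(e)\ \ge\ \alpha^{i-1}\cdot(P_i/P_1)^{2\alpha}\cdot\deal_1(e).
\]
Here $P_i/P_1\ge\beta^f$ because $e$ is uncovered, and $\deal_1(e)\ge w_e/(2\Delta)$ because the first split is equal.
\end{proof}

\subsubsection{Putting it Together}
Let $\lambda\triangleq f\log(1/\beta)=f\log(1+f/\eps)$. Since $f/\eps\ge1$, we have $1\le\lambda\le f^2/\eps\le f/\beta$.

\begin{theorem}\label{thm:iterations}
Algorithm \Split{} terminates, and for every $\alpha>1$ its number of iterations $T$ satisfies
\[
T\ \le\ 2+\frac{\log(2\Delta)+2\alpha\lambda}{\log\alpha}.
\]
\end{theorem}
\begin{proof}
If $e\in E_i$, then $0<\deal_i(e)\le w_e$, as no vertex offers more than its weight. Lemma~\ref{lem:growth} therefore gives $\alpha^{i-1}\le2\Delta\cdot\beta^{-2f\alpha}$, that is, $(i-1)\log\alpha\le\log(2\Delta)+2\alpha\lambda$. The algorithm ends in the first iteration with $E_i=\emptyset$.
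\end{proof}

\begin{corollary}
For constant $f$ and $\eps$, Algorithm \Split{} computes an $(f+\eps)$-approximation in $O(\log\Delta/\log\log\Delta)$ \congest{} rounds.
\end{corollary}
\begin{proof}
Take $\alpha=\sqrt{\log\Delta}$ in Theorem~\ref{thm:iterations}, and apply Claims~\ref{claim:ratio} and~\ref{claim:congest}.
\end{proof}

Appendix~\ref{sec:refined} states the bounds for arbitrary $f$ and $\eps$.

\appendix
\section{Adaptation to the CONGEST Model}\label{sec:congest}
\begin{claim}\label{claim:congest}
In the \congest{} model, Algorithm \Split{} takes $O(T)$ rounds if $\eps\ge2^{-n}$, and $O(f^2/\eps)$ rounds otherwise.
\end{claim}
\begin{proof}
An offer is at most $W$ and at least the resulting deal. By Lemma~\ref{lem:growth} with $\alpha=1$, a deal is at least $2^{-2\lambda}/(2\Delta W)$. So every exponent sent is an integer of absolute value $O(\lambda+\log n)$. If $\eps\ge2^{-n}$, then $\lambda=O(n^2)$ because $f\le n$, and every message has $O(\log n)$ bits.

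In the extreme range $\eps<2^{-n}$, we have $\lambda>n$. Messages then have $O(\log\lambda)$ bits, and $T=O(\lambda)$ by Theorem~\ref{thm:iterations} with $\alpha=2$. Send each message in pieces, and let each node wait for all its messages of the current exchange before continuing. Since $\lambda\le(f/\eps)^2$, this takes $O(\lambda\log\lambda)=O(f\log^2(1+f/\eps))=O(f^2/\eps)$ rounds.
\end{proof}

\section{Running Time for General $f$ and $\eps$}\label{sec:refined}
The first part of the next theorem implies both round bounds of~\cite{BEKS18}. The second gives the dependence on $\beta$ obtained in~\cite[Theorem~4.8]{BEKS19}.

\begin{theorem}\label{thm:refined}
Let $\eps\in(0,1]$ and $\Delta\ge3$, and let weights and degrees be polynomially bounded in $n$. For every $\alpha>1$ and every constant $\gamma\in(0,1)$, Algorithm \Split{} computes an $(f+\eps)$-approximation in a number of \congest{} rounds that is both
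\[
O\left(\log_\alpha\Delta+\frac{f\alpha}{\beta}\right)
\qquad\text{and}\qquad
O\left(\frac{\log\Delta}{\log\log\Delta}+\left(\frac{f^2}{\eps}\right)^{1/\gamma}\right).
\]
If $\eps\ge2^{-n}$, then, with $\lambda=f\log(1/\beta)$, this number is also
\begin{equation}\label{eq:sharp}
O\left(\log_\alpha\Delta+\alpha\lambda\right)
\qquad\text{and}\qquad
O\left(\frac{\log\Delta+\lambda^{1/\gamma}}{\log\log\Delta}\right).
\end{equation}
\end{theorem}
\begin{proof}
The approximation ratio is Claim~\ref{claim:ratio}. By Claim~\ref{claim:congest} and $\lambda\le f^2/\eps\le f/\beta$, it is enough to show that $T$ obeys both bounds in~\eqref{eq:sharp}. For the first, apply Theorem~\ref{thm:iterations} with $\max\{\alpha,2\}$ in place of $\alpha$. For the second, apply it with $\alpha=(\log\Delta)^{1-\gamma}>1$. Then $\log\alpha=(1-\gamma)\log\log\Delta$, and
\[
\alpha\lambda=(\log\Delta)^{1-\gamma}\bigl(\lambda^{1/\gamma}\bigr)^{\gamma}\le\max\bigl\{\log\Delta,\ \lambda^{1/\gamma}\bigr\}.\qedhere
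\]
\end{proof}

\end{document}
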